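\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{float}
\usepackage[hidelinks]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{t}{loa}
\floatname{algorithm}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf Student-$t$ regression with three or more responses: a sharp likelihood inequality and posterior contraction under unknown elliptical errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate $t$ likelihood gives each observation a latent weight and assumes that the weights are gamma distributed. We show that, with $q\ge3$ responses, the gamma assumption is not needed. For any design, and any elliptical errors of a common shape, the $t_\nu$ likelihood ratio against the best rescaling of the truth has expectation at most one when raised to the power $(q-2)/(q+\nu)$. The power is sharp. The lengths of the errors need no moments and may depend on the predictors and on the past. We deduce that the ordinary posterior with $\nu=1/n$ contracts, jointly for sparse coefficients and the shape of a sparse precision matrix, at the usual Gaussian rate in a Hellinger-type loss that measures each fitted value against the noise of its own observation. This result uses truncated horseshoe+ priors with a polynomially small global scale. It requires polynomial bounds on the parameters, the predictors and the shortest error, and no eigenvalue condition on the design. For normal errors with arbitrary weights, a well-conditioned precision matrix and an independent, well-conditioned sub-Gaussian design, we also give a polynomial-time reweighting algorithm. Given a bound on the sparsity, it attains up to a constant the minimax rate of an oracle that knows all the weights but is denied the most precise rows, their number being of the order of the sparsity times logarithmic factors.
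\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that responses $y_i\in\mathbb{R}^q$ and predictors $x_i\in\mathbb{R}^p$ are related by
\begin{equation}
y_i=B^\top x_i+e_i,\qquad i=1,\dots,n,
\label{eq:model}
\end{equation}
where $p$ and $q$ may be large. Observations of unequal quality are commonly described by weights, with $e_i\mid w_i\sim\cN_q(0,w_i^{-1}\Omega^{-1})$. If the weights were known, rescaling the rows would give a Gaussian regression. Since they are not, one usually integrates them out against a gamma law and obtains the multivariate $t$ likelihood \citep{lange}. \citet{arashi} combines this likelihood with horseshoe+ priors on $B$ and $\Omega$ and states a joint contraction theorem under the assumed error family. In the simulations of that paper the $t$ fit also does well under error laws that it does not contain. This suggests the question studied here: when the gamma law is wrong, how much of the value of knowing the weights does the $t$ likelihood recover?

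Two bodies of work bear on the question. On the Bayesian side, joint contraction for sparse $B$ and the error covariance or precision has been studied under Gaussian errors \citep{zhangghosh,shen}. For a misspecified likelihood, general theory \citep{kleijn,bpy} needs an exponential moment of the log likelihood ratio, known as the central condition \citep{vanerven}. This condition can fail, and heteroscedasticity can make Bayesian linear regression inconsistent \citep{grunwald}.

On the frequentist side, unknown weights are the incidental parameters of \citet{neyman}. For a common mean in one dimension, not knowing them can cost a power of $n$ \citep{chierichetti,comptonvaliant,han}. A variance shared by several coordinates helps. The known-variance rate, with the best observation removed, is attainable in dimension of order $\log n$ \citep{chierichetti}, and up to logarithmic factors already in dimension two \citep{comptonvaliant}. \citet{diakonikolas} treat means with unrelated covariance matrices. Regression adds a computational difficulty. With one response and $r$ rows of variance at most one, \citet{comptonschramm} obtain error $\widetilde O\{(np^3/r^4)^{1/6}\}$ in polynomial time when $r\gg p^{3/4}n^{1/4}$, together with nearly matching lower bounds; known weights would give $(p/r)^{1/2}$. \citet{bryan} study univariate $t$ regression as a form of feasible weighted least squares. We know of no earlier result that reaches known-weights rates in high-dimensional regression with unstructured weights.

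\paragraph{Contributions.}
All the positive results below assume $q\ge3$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The $t$ likelihood, with the scale of the true precision matrix profiled out, satisfies the central condition for every design and all elliptical errors of a common shape. The best exponent is $(q-2)/(q+\nu)$ (Theorem~\ref{thm:ineq}). Confidence sets with finite-sample coverage follow.
\item Under polynomial range conditions and a suitably calibrated horseshoe+ prior, the ordinary posterior contracts in the loss of the Gaussian model with known weights (Theorem~\ref{thm:post}). The guarantee omits at most $3n\nu/\{2(\nu+q)\}$ of the most precise rows, and none when $\nu=1/n$. Neither the sparsity nor the law of the weights has to be known.
\item For normal rows with arbitrary weights, and a regular design and precision matrix, this gives Frobenius rates in which a trimmed sum of the weights replaces $n$ (Theorem~\ref{thm:rates}). These rates can be much faster than $n^{-1/2}$.
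\item In that setting, an annealed $t$ reweighting algorithm attains the corresponding oracle rate for $B$ in polynomial time (Theorem~\ref{thm:alg}). With three responses and dense $B$ it needs about $p$ good rows, compared with $p^{3/4}n^{1/4}$ for the one-response method above.
\end{enumerate}

Section~\ref{sec:prelim} defines the errors and the loss, Section~\ref{sec:model} the likelihood and priors, and Section~\ref{sec:comp} the algorithm. Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses their limits. The proofs are in the appendix.

\section{Preliminaries and notation}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\preceq$ for the semidefinite order. The data matrices are $X$ and $Y$, a parameter value is $\theta=(B,\Omega)$, and the truth is $(B_0,\Omega_0)$. The matrix $B_0$ has $s_B$ nonzero entries, and $\Omega_0$ has $s_\Omega$ nonzero entries above the diagonal. Positive constants $c,C$ may change from line to line and are universal unless stated otherwise.

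\subsection{Elliptical errors}

We consider errors of the form
\begin{equation}
e_i=R_i\,\Omega_0^{-1/2}u_i,\qquad R_i>0,
\label{eq:ell}
\end{equation}
with $u_i$ uniform on the unit sphere of $\mathbb{R}^q$. No law is assumed for the radii $R_i$, whose ordered values are $R_{(1)}\le\dots\le R_{(n)}$. A normal row of weight $w_i$ has $w_iR_i^2\sim\chi^2_q$, so $q/R_i^2$ can be read as the realised weight of row $i$.

\subsection{The known-weights loss}

Since the radii are free, only the shape of $\Omega_0$ is identified. The shape determines the zero pattern and all partial correlations. For $\theta=(B,\Omega)$ put
\[
A=\frac{\Omega_0^{-1/2}\Omega\,\Omega_0^{-1/2}}{\det(\Omega_0^{-1}\Omega)^{1/q}},
\qquad v_i=\Omega_0^{1/2}(B_0-B)^\top x_i,
\]
and define
\begin{equation}
\ell_i(\theta)=\min\Bigl\{1,\ \frac{q|v_i|^2}{R_i^2}+\|A-I\|_F^2\Bigr\}.
\label{eq:loss}
\end{equation}
This is the order of the squared Hellinger distance for row $i$ in the Gaussian model with known weight $q/R_i^2$, once $\Omega$ is scaled to have the determinant of $\Omega_0$. It is small only if the error of the fitted value is small relative to the noise of that same row.

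\section{Model and joint horseshoe+ prior}
\label{sec:model}

\subsection{The working likelihood}

Up to a constant, the $t_\nu$ likelihood is
\[
L_n(B,\Omega)=\prod_{i=1}^n\det(\Omega)^{1/2}
\bigl\{1+\nu^{-1}(y_i-B^\top x_i)^\top\Omega(y_i-B^\top x_i)\bigr\}^{-(\nu+q)/2}.
\]
We compare it with its value at the best rescaling of the truth, and set
\[
\Lambda(\theta)=\frac{L_n(\theta)}{\sup_{a>0}L_n(B_0,a\Omega_0)},\qquad
\alpha=\frac{q-2}{q+\nu},\qquad k_\nu=\frac{n\nu}{\nu+q}.
\]
Let $m=\min(n,\lfloor 3k_\nu/2\rfloor)$, let $J$ index the $m$ smallest radii, with ties broken by index, and put
\[
\cL(\theta)=\sum_{i\notin J}\ell_i(\theta).
\]
For $q\ge3$ and $\nu=1/n$ we have $k_\nu<1/3$, so $J$ is empty.

\subsection{The priors}

The horseshoe+ law of global scale $\tau$ is that of $\tau\lambda\lambda'z$, where $\lambda,\lambda'$ are standard half-Cauchy, $z$ is standard normal and the three are independent \citep{bhadra}. Fix $N\ge\max(n,p,q)$, typically a power of $npq$. Give the entries of $B$ independent horseshoe+ laws of scale $\tau_B$, the entries of $\Omega$ above the diagonal independent horseshoe+ laws of scale $\tau_\Omega$, and the diagonal entries independent exponential laws of mean $N^6$. We study two posteriors.
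\begin{itemize}[leftmargin=2.8em]
\item[(P1)] \emph{The ordinary posterior.} Take $\tau_B=\tau_\Omega=N^{-500}$, condition the prior on
\[
\Theta_N=\bigl\{(B,\Omega):\ \max_{j,l}|\beta_{jl}|\le2N,\ \ N^{-6}I\preceq\Omega\preceq N^6I\bigr\},
\]
and update it by $L_n$.
\item[(P2)] \emph{A tempered posterior.} Give $\tau_B,\tau_\Omega$ independent standard half-Cauchy laws, condition the joint prior on $\Omega\succ0$, and update it by $L_n^{\alpha/2}$.
\end{itemize}
The prior in (P2) is that of \citet{arashi}, with a particular diffuse choice on the diagonal. Polynomially small global scales as in (P1) follow \citet{song}; we have not optimised the exponents. Neither prior uses $s_B$ or $s_\Omega$.

\section{Computation}
\label{sec:comp}

Algorithm~\ref{alg} computes a point estimate of $B$. Its weights are proportional to the conditional means of the $w_i$ in a spherical $t$ model. Its scale $h$ decreases until $h^2\sum_ia_i\le k$; equality here is the likelihood equation for the scale when $k_\nu=k$. Reweighting with a decreasing smoothing parameter appears in \citet{daubechies}, and thresholding at an enlarged sparsity in \citet{jain}. One iteration costs $O(npq)$ operations.

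\begin{algorithm}
\caption{Annealed $t$ reweighting. Inputs: $s$, $k$, $h_0$, $T$. Constants: $\zeta>0$, $\rho\in(0,1)$, $C_0\in\mathbb{N}$.}
\label{alg}
Set $B^{(0)}=0$. For $j=0,\dots,T-1$:
\begin{enumerate}[leftmargin=2em]
\item Compute $r_i=y_i-B^{(j)\top}x_i$ and $a_i=(h_j^2+|r_i|^2)^{-1}$ for all $i$.
\item Form $B^{(j)}+\zeta\sum_ia_ix_ir_i^\top/\sum_ia_i$. Obtain $B^{(j+1)}$ by keeping its $\min(C_0s,pq)$ entries of largest absolute value and setting the others to zero.
\item Put $h_{j+1}=\rho h_j$ if $h_j^2\sum_ia_i>k$, and $h_{j+1}=h_j$ otherwise.
\end{enumerate}
\end{algorithm}

\section{Theoretical results}
\label{sec:theory}

The data follow \eqref{eq:model} with $B=B_0$. Each result uses some of the following conditions.
\begin{itemize}[leftmargin=2.8em]
\item[(A1)] \emph{Ellipticity.} The errors satisfy \eqref{eq:ell}. For some filtration $(\mathcal{F}_i)$, the pair $(x_i,R_i)$ is $\mathcal{F}_{i-1}$-measurable, and $u_i$ is $\mathcal{F}_i$-measurable and uniform on the sphere given $\mathcal{F}_{i-1}$.
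\item[(A2)] \emph{Polynomial range.} The entries of $B_0$ lie in $[-N,N]$ and $N^{-1}I\preceq\Omega_0\preceq NI$.
\item[(A3)] \emph{Normal rows.} The errors $e_i\sim\cN_q(0,w_i^{-1}\Omega_0^{-1})$ are independent of one another and of $X$. The weights $w_i>0$ are arbitrary unknown constants.
\item[(A4)] \emph{Regularity.} The $x_i$ are independent. For some $\kappa\ge1$, all $i$ and all unit vectors $b$, we have $E(b^\top x_i)^2\ge\kappa^{-1}$ and $E\exp\{(b^\top x_i)^2/\kappa^2\}\le2$. Also $\kappa^{-1}I\preceq\Omega_0\preceq\kappa I$.
\end{itemize}
Condition (A1) says that the direction of each standardised error is uniform given its length, its predictors and the past. It covers independent elliptical errors, weights that are arbitrary functions of the design, and vector autoregressions with a common volatility. It involves no moments, stationarity or mixing. Condition (A4) allows an intercept.

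\subsection{A sharp likelihood inequality}

\begin{theorem}[Likelihood inequality]
\label{thm:ineq}
Let $q\ge3$ and $\nu>0$, and assume \textnormal{(A1)}. For every $\theta$,
\begin{equation}
E\,\Lambda(\theta)^{\alpha}\le1
\qquad\text{and}\qquad
E\bigl[\Lambda(\theta)^{\alpha/2}\,e^{c\cL(\theta)}\bigr]\le1 .
\label{eq:main}
\end{equation}
Conversely, for any $q\ge1$, $\nu>0$ and $\alpha'>\max(\alpha,0)$, there are $n$, a deterministic design, deterministic radii and $\theta$ such that $E\Lambda(\theta)^{\alpha'}>1$.
\end{theorem}

A correctly specified likelihood ratio has mean at most one, and its square root decays exponentially in the summed squared Hellinger distance. By \eqref{eq:main}, $\Lambda^\alpha$ has both properties whatever the radii are, with the distance of the model in which the weights are known. For $q\le2$ no positive power has the first property. The proof rests on the superharmonicity of $(h^2+|x|^2)^{-(q-2)/2}$ and on the classical argument by confocal ellipsoids for the potential of an ellipsoidal shell \citep{kellogg}.

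The first inequality leads to confidence sets of the kind introduced by \citet{wasserman} for correctly specified models.

\begin{corollary}[Finite-sample coverage]
\label{cor:conf}
Let $q\ge3$, fix $\nu>0$, $\varepsilon\in(0,1)$ and any proper prior $\Pi$, and assume \textnormal{(A1)} for all $i\ge1$. With probability at least $1-\varepsilon$, the sets
\[
\Bigl\{(B,\Omega):\ \sup_{a>0}L_n(B,a\Omega)^\alpha>\varepsilon\int L_n^\alpha\,d\Pi\Bigr\}
\]
contain $(B_0,\Omega_0)$ for all $n$ simultaneously.
\end{corollary}

\subsection{Joint posterior contraction}

Put $K=(s_B+s_\Omega+q)\log N$ and define the event
\[
\cE=\Bigl\{\max_{i,j}|x_{ij}|\le N,\quad R_{(1)}\ge N^{-1},\quad R_{(m+1)}\le N\Bigr\}.
\]
For $\nu=1/n$ it constrains the radii only through the smallest one.

\begin{theorem}[Contraction for any design and radii]
\label{thm:post}
Let $q\ge3$ and $1/n\le\nu\le q$, and assume \textnormal{(A1)} and \textnormal{(A2)}. For either posterior \textnormal{(P1)} or \textnormal{(P2)} and all $t>0$,
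\[
E\,\Pi\bigl\{\cL(\theta)>C(K+t)\mid Y,X\bigr\}\le e^{-t}+P(\cE^c).
\]
\end{theorem}

The bound $K$ is $n$ times the squared rate stated by \citet{arashi}, and the $n$ unknown weights add nothing to it. Since $m\le3n/4$, the shape of $\Omega$ is recovered at rate $(K/n)^{1/2}$ whenever $K=o(n)$ and $P(\cE)\to1$. This is a sparse regression counterpart of the distribution-free scatter estimator of \citet{tyler}.

The theorem also interprets $\nu$. With fixed $\nu$, the guarantee leaves out a fraction of at most $3\nu/\{2(\nu+q)\}$ of the rows, which vanishes as $q$ grows. With $\nu=1/n$ it covers all rows. For such small $\nu$ the likelihood is typically unbounded \citep{fernandez}, but the theorem shows that this does not harm either posterior.

\subsection{Comparison with known weights}

Under (A3), order the weights as $w_{(1)}\ge\dots\ge w_{(n)}$ and write $W_M=\sum_{i>M}w_{(i)}$.

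\begin{theorem}[Known-weights rates]
\label{thm:rates}
Let $q\ge3$ and assume \textnormal{(A3)}. In \textnormal{(a)} and \textnormal{(b)} assume also \textnormal{(A2)}, take $\nu=1/n$ and $t>0$, and use either posterior.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
\item For any deterministic design, the bound of Theorem~\ref{thm:post} holds with $w_i$ in place of $q/R_i^2$ in \eqref{eq:loss}.
\item Under \textnormal{(A4)} there is $C=C(\kappa)$ such that, if $M=\lceil C(K+t)\rceil\le n/2$,
\[
E\,\Pi\bigl\{W_M\|B-B_0\|_F^2+n\|A-I\|_F^2>C(K+t)\mid Y,X\bigr\}\le e^{-t}+P(\cE^c).
\]
\item Let the $x_i$ be independent $\cN_p(0,I)$, $\Omega_0=I$, $1\le s\le pq$ and $0\le M<n$. Any estimator that knows $\Omega_0$ and the weights, but does not see the $M$ rows of largest weight, satisfies
\[
\sup_{B_0:\,s_B\le s}E\|\widehat B-B_0\|_F^2\ge c\,s\log(epq/s)/W_M .
\]
\end{enumerate}
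\end{theorem}

Part (c) is the standard sparse lower bound \citep{raskutti} with weights inserted. The rates for $B$ in (b) and (c) agree when $s_\Omega+q=O(s_B)$ and $\log N=O\{\log(epq/s_B)\}$. If in addition the $M$ best rows carry at most half of the total weight, the posterior matches an oracle that sees every row and every weight. For an example with very unequal weights, take $w_{(i)}=(n/i)^\gamma$ with $\gamma>1$. The squared error in (b) is then of order $(K/n)^\gamma$.

Under (A3) and (A4), Markov's inequality applied to $R_i^{-2}$ and $R_i^2$ gives
\[
P(\cE^c)\le\frac{nw_{(1)}+q/w_{(1)}}{N^2}+2np\,e^{-N^2/\kappa^2}.
\]
It therefore suffices that the largest weight lie in a polynomial range.

\subsection{Attaining the rate in polynomial time}

\begin{theorem}[Annealed reweighting]
\label{thm:alg}
Let $q\ge3$ and assume \textnormal{(A3)} and \textnormal{(A4)}, with infinite weights allowed. Let $s$ be an integer with $\max(s_B,1)\le s\le pq$, and put $K_s=s\log(epq/s)$. There are $\zeta,\rho,C_0,c,C$, depending only on $\kappa$, with the following property. Suppose that $t>0$, that $k$ is an integer with $C(K_s+t)\le k\le n/2$, and that $h_0>0$ satisfies $h_0^2\ge q\max\{\|B_0\|_F^2,1/w_{(2k)}\}$. Then, with probability at least $1-2e^{-t}-Te^{-ck}$, Algorithm~\ref{alg} returns
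\[
\|B^{(T)}-B_0\|_F\le C\Bigl(\frac{K_s+t}{W_{\lceil Ck\rceil}}\Bigr)^{1/2}+\rho^{T/2}h_0 .
\]
\end{theorem}

The last term falls below any tolerance $\varepsilon$ after $O\{\log(h_0/\varepsilon)\}$ iterations, so a crude $h_0$ suffices. For fixed $t$, the first term matches Theorem~\ref{thm:rates}(c) up to a constant, with $M$ of order $K_s+\log T$.

In particular, let $q=3$, let $B_0$ be dense, and suppose that an unknown set of $r\ge C(p+\log T)$ rows has weights at least one. With $k$ of order $p+\log T$, the statistical error is $O\{(p/r)^{1/2}\}$, however many other rows there are and whatever their weights. The threshold $p^{3/4}n^{1/4}$ of \citet{comptonschramm} thus has no counterpart when three responses share a weight.

\section{Discussion}
\label{sec:disc}

With three or more responses, the contraction of the $t$ posterior comes from elliptical symmetry and does not need the gamma law. The degrees of freedom can then be viewed as a limit on how much the most precise rows are trusted.

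Several restrictions remain. Condition (A1) excludes skewed errors and outliers that point in a chosen direction; the latter can distort the graph under any shared-shape model with polynomial tails \citep{arashisad}. For half-Cauchy global scales we have treated only the tempered posterior. We make no claim about the mixing of samplers at small $\nu$, or about the coverage of ordinary credible sets. The polynomial-time result concerns $B$ alone and needs the design to be independent of the weights. Whether the design-free guarantee of Theorem~\ref{thm:post} can be achieved efficiently is open, even without sparsity.

\appendix
\section*{Appendix: proofs}

\section{Proof of Theorem~\ref{thm:ineq} and Corollary~\ref{cor:conf}}

Let $q\ge3$ and $\eta=(q-2)/2$. In the two lemmas below, $h,R>0$, $v\in\mathbb{R}^q$, $A\succ0$ has determinant one, and $u$ is uniform on the sphere. Put
\[
Q=(Ru+v)^\top A(Ru+v),\qquad Z=\frac{h^2+R^2}{h^2+Q},\qquad \vartheta=\frac{R^2}{h^2+R^2}.
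\]
For any $a>0$, direct differentiation gives the Laplacian
\begin{equation}
\nabla^2(h^2+|x|^2)^{-a}=2a\,\frac{(2a+2-q)|x|^2-qh^2}{(h^2+|x|^2)^{a+2}} .
\label{eq:lap}
\end{equation}

\begin{lemma}
\label{lem:newton}
$EZ^\eta\le1$.
\end{lemma}

\begin{proof}
Let $f(x)=(h^2+|x|^2)^{-\eta}$, $v'=A^{1/2}v$ and $M_t=(R^2A+tI)^{1/2}$ for $t\ge0$. Let $b$ be uniform on the unit ball. The divergence theorem gives $E\{u^\top F(u)\}=q^{-1}E\operatorname{div}F(b)$ for a smooth vector field $F$. Since $dM_t/dt=M_t^{-1}/2$,
\[
\frac{d}{dt}Ef(M_tu+v')=\frac12E\bigl\{u^\top M_t^{-1}\nabla f(M_tu+v')\bigr\}
=\frac1{2q}E\,\nabla^2f(M_tb+v').
\]
Also $Ef(M_tu+v')\to0$ as $t\to\infty$. Integrating in $t$ and using \eqref{eq:lap} with $a=\eta$, we obtain
\[
E(h^2+Q)^{-\eta}=\eta h^2\int_0^\infty E\bigl(h^2+|M_tb+v'|^2\bigr)^{-\eta-2}\,dt .
\]
The inner expectation averages a radially decreasing function over a translate of a centred ellipsoid. By the inequality of \citet{anderson}, such an average is largest when the translation is zero. We may therefore assume $v=0$.

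The weighted arithmetic--geometric mean inequality now gives $Z^{-1}=1-\vartheta+\vartheta u^\top Au\ge(u^\top Au)^\vartheta$. Integrating $e^{-x^\top Ax}$ in polar coordinates shows that $E(u^\top Au)^{-q/2}=\det(A)^{-1/2}=1$. As $\vartheta\eta\le q/2$, Jensen's inequality yields $EZ^\eta\le E(u^\top Au)^{-\vartheta\eta}\le1$.
\end{proof}

\begin{lemma}
\label{lem:gap}
The quantity $D=1-EZ^{\eta/2}$ satisfies
\[
D\ge c\min\Bigl\{1,\ \frac{q\,v^\top Av}{h^2+R^2}+\vartheta^2\|A-I\|_F^2\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $S=Z^{\eta/2}$. By Lemma~\ref{lem:newton}, $E(S-1)^2\le2D$. Write $S=(1+\xi/q)^{-\gamma q}$, where $\xi=q(Q-R^2)/(h^2+R^2)>-q$ and $\gamma=(q-2)/(4q)\in[1/12,1/4]$. We have
\begin{equation}
|S-1|\ge c\min(1,|\xi|),\qquad S-1+\gamma\xi\le C\{\xi^2+(S-1)^2\}.
\label{eq:elem}
\end{equation}
Indeed, on $|\xi|\le1$ the first derivative of $S$ is bounded away from zero and the second is bounded, uniformly in $q\ge3$. This gives both inequalities there. For $|\xi|>1$, monotonicity gives $|S-1|\ge c$, and both follow again.

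Put $\bar a=\tr(A)/q$, which is at least one because $\det A=1$. Then $\xi=\xi_0+\xi_1+\xi_2$, with
\[
\xi_0=q\vartheta(\bar a-1)+\frac{q\,v^\top Av}{h^2+R^2},\qquad
\xi_1=\frac{2qR\,u^\top Av}{h^2+R^2},\qquad
\xi_2=q\vartheta\,u^\top(A-\bar aI)u .
\]
The three terms are orthogonal in $L^2$, and $E\xi_2^2=\{2q/(q+2)\}\vartheta^2\|A-\bar aI\|_F^2$. Hence
\[
\sigma^2:=E\xi^2\ge\vartheta^2\{q(\bar a-1)^2+\|A-\bar aI\|_F^2\}=\vartheta^2\|A-I\|_F^2 .
\]
Let $P$ be a homogeneous polynomial of degree $j\le2$ and let $z\sim\cN_q(0,I)$. Gaussian hypercontractivity and the independence of $|z|$ and $z/|z|$ give
\[
\|P(u)\|_{L^4}=\frac{\|P(z)\|_{L^4}}{\||z|^j\|_{L^4}}\le\frac{3\|P(z)\|_{L^2}}{\||z|^j\|_{L^2}}=3\|P(u)\|_{L^2}.
\]
Thus $\|\xi\|_{L^4}\le3\sqrt3\,\sigma$, and the Paley--Zygmund inequality shows that $|\xi|\ge\sigma/2$ with probability at least $c$. The first part of \eqref{eq:elem} now gives $D\ge c\min(1,\sigma^2)$, which proves the lemma if $\sigma\ge1$. If $\sigma<1$, take expectations in the second part to get $\gamma\xi_0\le D+C(\sigma^2+2D)\le CD$. So $D\ge c(\xi_0+\sigma^2)$, and the lemma follows.
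\end{proof}

\emph{Step 1: factorisation.} Given $\theta$, define $h>0$ by $\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}=\nu h^{-2}A$. Both $h$ and $A$ are nonrandom. Let $Q_i,Z_i,D_i$ be the quantities above for $(R_i,v_i,u_i)$. Then $L_n(\theta)$ is a constant multiple of $h^{n\nu}\prod_i(h^2+Q_i)^{-(\nu+q)/2}$. Put
\[
\psi(h)=\sum_{i=1}^n\frac{h^2}{h^2+R_i^2},
\]
which increases from $0$ to $n$. The derivative of $\log L_n(B_0,\nu h^{-2}\Omega_0)$ with respect to $\log h$ is $(\nu+q)\{k_\nu-\psi(h)\}$. The supremum in the definition of $\Lambda$ is therefore attained at
\begin{equation}
\Omega_*=\nu h_*^{-2}\Omega_0,\qquad\text{where }\psi(h_*)=k_\nu,
\label{eq:star}
\end{equation}
and
\begin{equation}
\Lambda(\theta)^\alpha=e^{-2\eta g(h)}\prod_{i=1}^nZ_i^\eta,\qquad
g(h)=\int_{h_*}^h\{\psi(t)-k_\nu\}\frac{dt}t\ge0 .
\label{eq:factor}
\end{equation}
By (A1) and Lemma~\ref{lem:newton}, $\prod_{i\le n}Z_i^\eta$ is a nonnegative supermartingale starting at one. This proves the first inequality in \eqref{eq:main}. The integral of this product against $\Pi$ is again such a supermartingale, and it dominates $\int\Lambda^\alpha d\Pi$. Ville's maximal inequality gives Corollary~\ref{cor:conf}.

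\emph{Step 2: a pathwise bound.} We show that
\begin{equation}
\eta g(h)+\sum_iD_i\ge c\cL(\theta).
\label{eq:path}
\end{equation}
Let $H=\{i:R_i^2<h^2/5\}$. For $i\notin H$ we have $h^2+R_i^2\le6R_i^2$. Moreover, either $\|A-I\|_F\ge1/2$ or $A\succeq I/2$. In both cases Lemma~\ref{lem:gap} gives $D_i\ge c\ell_i$ for $i\notin H$.

If $|H|\le3k_\nu/2$, then $H\subset J$ and \eqref{eq:path} follows. Otherwise $\psi(h)\ge5|H|/6>5k_\nu/4$. For $t\in[0.95h,h]$ we have $\psi(t)\ge(t/h)^2\psi(h)$, so $\psi(t)-k_\nu\ge\psi(h)/10$. This interval therefore lies above $h_*$, and
\[
g(h)\ge\psi(h)/200\ge|H|/240\ge\frac1{240}\sum_{i\in H}\ell_i .
\]
Since $\eta\ge1/2$, \eqref{eq:path} holds in this case too.

By \eqref{eq:factor} and \eqref{eq:path}, $\Lambda^{\alpha/2}e^{c\cL}\le\prod_iZ_i^{\eta/2}e^{D_i}$. Given $\mathcal{F}_{i-1}$, the $i$th factor has mean $(1-D_i)e^{D_i}\le1$. This proves the second inequality in \eqref{eq:main}.

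\emph{Step 3: sharpness.} Formulae \eqref{eq:lap} and \eqref{eq:star} hold for all $q\ge1$. Let $a=\alpha'(q+\nu)/2$, so that $a>0$ and $2a+2>q$. Choose $n$ with $k_\nu<n-1$. Take $p=1$, $x_1=1$, and $x_i=0$, $R_i=1$ for $i\ge2$. Then $h_*$ stays bounded as $R_1\to\infty$, so for large $R_1$ the Laplacian \eqref{eq:lap} with $h=h_*$ is positive at $|x|=R_1$. The smooth radial function $\Phi(v)=E(h_*^2+|R_1u+v|^2)^{-a}$ then has a positive Laplacian at zero, and hence a strict local minimum there. For $\Omega=\Omega_*$ and small $v_1\ne0$ we get $E\Lambda^{\alpha'}=\Phi(v_1)/\Phi(0)>1$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:post}}

Put $\delta=N^{-11}$, and call two parameter values \emph{close} if their entries differ by at most $\delta$. The lemma below passes from Theorem~\ref{thm:ineq} to the posterior. For (P2) it uses the usual argument for tempered posteriors \citep{bpy}. For (P1) it uses summability of powers of prior masses, as in \citet{walker}.

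\begin{lemma}
\label{lem:post}
Let $q\ge3$ and $1/n\le\nu\le q$, and assume \textnormal{(A1)} and \textnormal{(A2)}. Let $F$ satisfy $E\{\Lambda(\theta)^{\alpha/2}e^{F(\theta)}\}\le1$ for all $\theta$. Suppose that $F$ is nonrandom, or that on $\cE$ its values at close points of $\Theta_N$ differ by at most one. Then for either posterior and all $z$,
\[
E\bigl[1_\cE\,\Pi(F>z\mid Y,X)\bigr]\le e^{CK-z}.
\]
\end{lemma}

\begin{proof}
We work on $\cE$ and use $N\ge3$. Let $\widetilde\Pi$ denote the prior before conditioning; the normalising constant cancels from the posterior.

\emph{Step 1: continuity.} Move along the segment between two close points of the convex set $\Theta_N$. The increment of $\Omega$ has spectral norm at most $N\delta$, and that of each residual has length at most $N^{5/2}\delta$. The derivative of one row's log likelihood along the segment is therefore at most
\[
\frac{2q+\nu}2\,N^6\cdot N\delta+\frac{\nu+q}{2\sqrt\nu}\,N^3\cdot N^{5/2}\delta\le2N^8\delta
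\]
in absolute value. Summing over the rows, $\log\Lambda$ differs by at most one between close points.

\emph{Step 2: the denominator.} By \eqref{eq:star},
\[
\frac{3k_\nu}2\,\frac{h_*^2}{h_*^2+N^2}\le k_\nu\le nh_*^2N^2 .
\]
So $(2N^3)^{-1}\le\nu h_*^{-2}\le2N^3$, and the spectrum of $\Omega_*$ lies in $[N^{-5},N^5]$. All points close to $(B_0,\Omega_*)$ thus lie in $\Theta_N$, and they have $\Lambda\ge e^{-1}$ by Step 1.

A horseshoe+ variable $\beta$ of scale $\tau\le1$, with density $\pi_\tau$, satisfies
\begin{equation}
P(|\beta|>t)\le2(\tau/t)^{1/2},\qquad \pi_\tau(\beta)\ge c\tau/(1+\beta^2).
\label{eq:hs}
\end{equation}
The first bound is Markov's inequality with $E\lambda^{1/2}=\sqrt2$. For the second, conditionally on $\lambda'$ and the absolute value of the normal factor, $\beta$ is Cauchy, and its scale lies in $[\tau,2\tau]$ with a fixed positive probability.

Suppose that both global scales lie in $[N^{-500}/2,N^{-500}]$. This holds surely in (P1), and with prior probability at least $N^{-C}$ in (P2). By \eqref{eq:hs}, with probability at least $1/2$, all of the at most $2N^2$ coordinates that vanish in $(B_0,\Omega_*)$ are within $\delta$ of zero. Each of the other $s_B+s_\Omega+q$ coordinates is within $\delta$ of its target with probability at least $N^{-C}$. Hence the posterior denominator, written in terms of $\Lambda$ and $\widetilde\Pi$, is at least $e^{-CK}$.

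For (P2), the numerator $\int_{F>z}\Lambda^{\alpha/2}d\widetilde\Pi$ has mean at most $e^{-z}$ by Fubini's theorem, and the proof is complete.

\emph{Step 3: the numerator for \textnormal{(P1)}.} Divide each coordinate axis into intervals of length $\delta$, one of them centred at zero. Let $C_1,C_2,\dots$ be the nonempty intersections of the resulting boxes with $\Theta_N$. At most $N^{18}$ intervals are involved on each axis. Since $\alpha/2\ge1/12$, on a horseshoe+ axis the sum of their prior masses raised to the power $\alpha/2$ is at most
\[
1+N^{18}\bigl\{2(2N^{-500}/\delta)^{1/2}\bigr\}^{1/12}\le1+N^{-2}.
\]
On a diagonal axis it is at most $N^{18}$. Therefore
\begin{equation}
\sum_j\widetilde\Pi(C_j)^{\alpha/2}\le e^2N^{18q}\le e^{CK}.
\label{eq:sum}
\end{equation}
Choose nonrandom $\theta_j\in C_j$. If $F$ is nonrandom, choose $\theta_j$ in $\{F>z\}$ whenever possible. Under either hypothesis on $F$, every cell that meets $\{F>z\}$ has $F(\theta_j)>z-1$. By Steps 1 and 2,
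\[
\Pi(F>z\mid Y,X)\le e^{CK}\sum_j\widetilde\Pi(C_j)\Lambda(\theta_j)\,1\{F(\theta_j)>z-1\}.
\]
A probability is at most its power $\alpha/2$, and this power is subadditive. The left side is thus at most $e^{CK}\sum_j\widetilde\Pi(C_j)^{\alpha/2}\Lambda(\theta_j)^{\alpha/2}e^{F(\theta_j)-z+1}$. Take expectations and use \eqref{eq:sum}.
\end{proof}

We apply the lemma to $F=c\cL$, with $c\le1$ from Theorem~\ref{thm:ineq}. Let $\theta,\theta'\in\Theta_N$ be close. On $\cE$ we have $\sqrt q\,|v_i-v_i'|/R_i\le N^{9/2}\delta$. Unless $\ell_i(\theta)=\ell_i(\theta')=1$, we may assume by symmetry that $\|A\|_2\le2$. With $\epsilon=N^7\delta$ we have $(1-\epsilon)\Omega\preceq\Omega'\preceq(1+\epsilon)\Omega$. Hence $(1-3\epsilon)A\preceq A'\preceq(1+3\epsilon)A$, and $\|A-A'\|_F\le6\epsilon\sqrt q$. As $x\mapsto\min(1,x^2)$ is $2$-Lipschitz,
\[
|\cL(\theta)-\cL(\theta')|\le2n(N^{9/2}+6N^{15/2})\delta\le1 .
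\]
Lemma~\ref{lem:post} with $z=CK+t$ proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:rates}}

In (a) and (b) the pairs $(x_i,R_i)$ are independent, (A1) holds conditionally on all of them, and $J$ is empty. Theorem~\ref{thm:ineq} and the bound $e^{-c\ell}\le1-(1-e^{-c})\ell$ on $[0,1]$ give
\[
E\Lambda(\theta)^{\alpha/2}\le\prod_iEe^{-c\ell_i(\theta)}\le\exp\Bigl\{-c'\sum_iE\ell_i(\theta)\Bigr\}.
\]
So Lemma~\ref{lem:post} applies to the nonrandom function $F=c'\sum_iE\ell_i$. Since $q/R_i^2\ge w_i/2$ with probability at least $1/2$, independently of $x_i$,
\[
E\ell_i\ge\tfrac14E\min\{1,\ w_i|v_i|^2+\|A-I\|_F^2\}.
\]
This proves (a).

Under (A4), Minkowski's inequality applied to the columns of a matrix $U\in\mathbb{R}^{p\times q}$ gives, with $C=C(\kappa)$,
\begin{equation}
E|U^\top x_i|^2\ge\kappa^{-1}\|U\|_F^2,\qquad
(E|U^\top x_i|^j)^{1/j}\le C\sqrt j\,\|U\|_F\quad(j\ge2).
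\label{eq:mom}
\end{equation}
By the Paley--Zygmund inequality, $|v_i|\ge c\|B-B_0\|_F$ with probability at least $c$. Hence, outside a set of expected posterior mass at most $e^{-t}+P(\cE^c)$,
\[
\sum_i\min\{1,\ w_{(i)}\|B-B_0\|_F^2+\|A-I\|_F^2\}\le C'(K+t).
\]
The terms are nonincreasing in $i$, so none with $i>C'(K+t)$ equals one. Summing over $i>M$, with $C=2C'$, proves (b).

In (c), the Kullback--Leibler divergence between the laws of the observed rows under $B$ and $B'$ is $W_M\|B-B'\|_F^2/2$. The sparse Varshamov--Gilbert construction \citep{raskutti} provides at least $\max[3,\exp\{cs\log(epq/s)\}]$ matrices of unit Frobenius norm, with at most $s$ nonzero entries and mutual distances at least $c$. Multiply them by a small constant times $\{s\log(epq/s)/W_M\}^{1/2}$ and apply Fano's inequality. \hfill$\square$

\section{Proof of Theorem~\ref{thm:alg}}

In this section constants may depend on $\kappa$. For $h>0$ put
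\[
b_i=(h^2+q/w_i)^{-1},\qquad V=V(h)=\sum_ib_i,\qquad \Psi=\Psi(h)=h^2V(h).
\]
For a matrix $\Delta$, which plays the role of $B-B_0$, write $r_i=e_i-\Delta^\top x_i$ and
\[
G(\Delta)=\sum_i\frac{x_ir_i^\top}{h^2+|r_i|^2},\qquad
\widehat V(\Delta)=\sum_i\frac1{h^2+|r_i|^2}.
\]

\begin{lemma}
\label{lem:mean}
If $\|\Delta\|_F\le h$, then $cV\le E\widehat V(\Delta)\le CV$ and $EG(\Delta)=-\cT\Delta$. Here $\cT$ is a self-adjoint operator on $\mathbb{R}^{p\times q}$, depending on $h$ and $\Delta$, with spectrum in $[cV,CV]$.
\end{lemma}

\begin{proof}
Let $S_i=w_i^{-1}\Omega_0^{-1}$. For fixed $v$, a Gaussian integral gives
\[
\varphi_i(t,v):=Ee^{-t|e_i-v|^2}=\det(I+2tS_i)^{-1/2}\exp\{-tv^\top(I+2tS_i)^{-1}v\}.
\]
Differentiating in $v$ shows that $E\{(e_i-v)e^{-t|e_i-v|^2}\}=-\varphi_i(t,v)(I+2tS_i)^{-1}v$; a similar tilting identity is used by \citet{diakonikolas}. Multiplying by $e^{-th^2}$ and integrating over $t>0$, we get
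\[
E\frac1{h^2+|e_i-v|^2}=\mu_i(v),\qquad E\frac{e_i-v}{h^2+|e_i-v|^2}=-P_i(v)v,
\]
where $\mu_i(v)=\int_0^\infty e^{-th^2}\varphi_i\,dt$ and $P_i(v)=\int_0^\infty e^{-th^2}\varphi_i\,(I+2tS_i)^{-1}dt$. The inequalities $1+x\le e^x$ and $\varphi_i\le\{1+2t/(\kappa w_i)\}^{-q/2}$ imply
\begin{equation}
\frac{I}{h^2+3\tr S_i+|v|^2}\preceq P_i(v)\preceq\mu_i(v)I,\qquad
\mu_i(v)\le\min\Bigl\{\frac1{h^2},\frac{\kappa w_i}{q-2}\Bigr\}\le Cb_i .
\label{eq:P}
\end{equation}
The last bound is where $q\ge3$ is used.

Define $\cT U=\sum_iE\{x_ix_i^\top UP_i(\Delta^\top x_i)\}$. This operator is self-adjoint and $EG(\Delta)=-\cT\Delta$. The upper bounds follow from \eqref{eq:P} and \eqref{eq:mom}. By the Cauchy--Schwarz inequality and \eqref{eq:mom},
\[
\langle U,\cT U\rangle\ge\sum_i\frac{(E|U^\top x_i|^2)^2}{E\{|U^\top x_i|^2(h^2+3\tr S_i+|\Delta^\top x_i|^2)\}}\ge cV\|U\|_F^2 .
\]
The lower bound on $E\widehat V$ follows from \eqref{eq:P} and Jensen's inequality.
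\end{proof}

Let $\mathcal{U}$ be the set of matrices with Frobenius norm at most one and at most $2C_0s$ nonzero entries. Put $\cD_h=(h/\sqrt q)\,\mathcal{U}$.

\begin{lemma}
\label{lem:fluct}
If $K_s\le z\le\Psi(h)$, then with probability at least $1-e^{-z}$, for all $\Delta\in\cD_h$ and $U\in\mathcal{U}$,
\[
|\langle U,G(\Delta)-EG(\Delta)\rangle|\le C(zV/q)^{1/2},\qquad
|\widehat V(\Delta)-E\widehat V(\Delta)|\le CV(z/\Psi)^{1/2}.
\]
The constant depends only on $\kappa$ and $C_0$.
\end{lemma}

\begin{proof}
Say that a sum of independent variables $\xi_i$ has \emph{size} $\epsilon$ if $\sum_iE|\xi_i|^j\le j!\,(C\epsilon)^j\Psi$ for all $j\ge2$. By Bernstein's inequality \citep[Theorem 2.10]{blm}, such a sum is within $C\epsilon\{(\Psi y)^{1/2}+y\}$ of its mean with probability at least $1-2e^{-y}$.

\emph{The value at zero.} By \eqref{eq:P}, $h\widehat V(0)$ has size $1/h$. Using \eqref{eq:ell}, the $i$th term of $\langle U,G(0)\rangle$ is bounded in absolute value by
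\[
C\,|u_i^\top\Omega_0^{-1/2}U^\top x_i|\,(h^2+R_i^2)^{-1/2},
\]
with $u_i,x_i,R_i$ independent. For a fixed vector $a$ we have $E|a^\top u_i|^j\le\{C|a|(j/q)^{1/2}\}^j$. Also $E(h^2+R_i^2)^{-j/2}\le Ch^{2-j}b_i$, because $ER_i^{-2}=w_i/(q-2)$. Together with \eqref{eq:mom}, this shows that $\langle U,G(0)\rangle$ has size $1/(h\sqrt q)$.

\emph{Increments.} The inversion $\phi(r)=(h,r)/(h^2+|r|^2)\in\mathbb{R}^{q+1}$ satisfies
\[
|\phi(r)-\phi(r')|^2=\frac{|r-r'|^2}{(h^2+|r|^2)(h^2+|r'|^2)} .
\]
If $r_i,r_i'$ are the residuals for $\Delta,\Delta'$, then \eqref{eq:P} gives, for $j\ge2$,
\[
E\{|\phi(r_i)-\phi(r_i')|^j\mid x_i\}\le Ch^{2-2j}b_i\,|(\Delta-\Delta')^\top x_i|^j .
\]
By \eqref{eq:mom} and the Cauchy--Schwarz inequality, the increments of $\langle U,G\rangle$ and of $h\widehat V$ between $\Delta$ and $\Delta'$ have size $\|\Delta-\Delta'\|_F/h^2$.

\emph{Chaining.} By linearity it suffices, at the cost of a factor two, to let $U$ range over $1/2$-nets on the individual supports. These have at most $e^{CK_s}$ points in total. The set $\cD_h$ has nets of radius $2^{-l}h/\sqrt q$ with at most $e^{C(l+1)K_s}$ points, starting from $\{0\}$ at $l=0$. Join each point of a net to a nearest point of the preceding net. Apply Bernstein's inequality with $y=C'(l+1)z$ to the links of level $l\ge1$, and with $y=C'z$ to the values at zero. For large $C'$ the total failure probability is at most $e^{-z}$. Since $z\le\Psi$, the links of any chain contribute at most
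\[
\frac C{h\sqrt q}\sum_l2^{-l}(l+1)(\Psi z)^{1/2}\le C(zV/q)^{1/2}.
\]
Adding the values at zero and using continuity in $\Delta$ completes the proof.
\end{proof}

\emph{Step 1: one iteration.} Write $\Delta_j=B^{(j)}-B_0$ and $h=h_j$. Suppose that $\Delta_j\in\cD_h$ and that the event of Lemma~\ref{lem:fluct} holds with $z\le c_0\Psi(h)$. The constant $c_0$ will be chosen last. If it is small, then $\widehat V=\widehat V(\Delta_j)$ lies in $[cV/2,2CV]$, with the constants of Lemma~\ref{lem:mean}. We can therefore fix $\zeta$ and $c_1\in(0,1/4)$, depending only on $\kappa$, so that $\zeta\cT/\widehat V$ has spectrum in $[4c_1,1]$.

Let $\widetilde B$ be the matrix before thresholding, and let $S$ be the union of the retained positions and the support of $B_0$. Then
\[
\widetilde B-B_0=(I-\zeta\cT/\widehat V)\Delta_j+\zeta(G-EG)(\Delta_j)/\widehat V .
\]
Its restriction to $S$ thus has norm $d\le(1-4c_1)\|\Delta_j\|_F+C\{z/(qV)\}^{1/2}$.

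Thresholding discards at most $s$ entries in $S$. If it discards any, it retains at least $(C_0-1)s$ entries outside the support of $B_0$. Each of these is at least as large as every discarded entry, and their squares sum to at most $d^2$. Hence $\|\Delta_{j+1}\|_F\le\{1+(C_0-1)^{-1/2}\}d$. Choosing $C_0\ge1+c_1^{-2}$ gives
\begin{equation}
\|\Delta_{j+1}\|_F\le(1-2c_1)\|\Delta_j\|_F+C\{z/(qV)\}^{1/2}.
\label{eq:rec}
\end{equation}
The last term equals $C(z/\Psi)^{1/2}h/\sqrt q$, which is at most $c_1h/\sqrt q$ for small $c_0$. With $\rho=1-c_1$ we obtain $\|\Delta_{j+1}\|_F\le\rho h_j/\sqrt q$, so $\Delta_{j+1}\in\cD_{h_{j+1}}$.

Because $\widehat V$ is comparable to $V$ and $\Psi(\rho h)\ge\rho^2\Psi(h)$, there are also constants $c_2\le1\le C_2$ such that
\begin{equation}
h_{j+1}<h_j\ \Rightarrow\ \Psi(h_{j+1})\ge c_2k,\qquad
h_{j+1}=h_j\ \Rightarrow\ \Psi(h_j)\le C_2k .
\label{eq:stop}
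\end{equation}

\emph{Step 2: all iterations.} Let $g_l=\rho^lh_0$. Let $l_*$ be the first $l$ with $\Psi(g_l)\le C_2k$, or $\infty$ if there is none. Set
\[
z_l=c_0c_2k\quad(l<l_*),\qquad z_l=\min\{c_0c_2k,\ K_s+t+l-l_*\}\quad(l\ge l_*).
\]
The assumption on $k$ ensures $z_l\ge K_s$. Apply Lemma~\ref{lem:fluct} with $(h,z)=(g_l,z_l)$ for each $l<T$ such that $\Psi(g_l)\ge c_2k$. These events hold together with probability at least $1-Te^{-ck}-2e^{-t}$. The assumption on $h_0$ gives $\Delta_0\in\cD_{h_0}$ and $\Psi(h_0)\ge k$. By Step 1, \eqref{eq:stop} and induction, $\Delta_j\in\cD_{h_j}$ and $\Psi(h_j)\ge c_2k$ for all $j\le T$.

\emph{Step 3: the final error.} If the scale decreases in each of the first $\lceil T/2\rceil$ iterations, then $\|\Delta_T\|_F\le\rho^{T/2}h_0$. Otherwise, by \eqref{eq:stop}, at least the last $T/2$ iterations use scales $g_l$ with $l\ge l_*$. For these,
\[
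V(g_l)\ge c_2k/g_l^2\ge(c_2/C_2)\rho^{-2(l-l_*)}V(g_{l_*}),
\]
so $z_l/V(g_l)\le C(K_s+t)/V(g_{l_*})$. Iterating \eqref{eq:rec} gives
\[
\|\Delta_T\|_F\le\rho^{T/2}h_0+C\Bigl\{\frac{K_s+t}{qV(g_{l_*})}\Bigr\}^{1/2}.
\]
Since $\Psi(g_{l_*})\le C_2k$, at most $2C_2k$ rows have $q/w_i\le g_{l_*}^2$. Every other row has $qb_i\ge w_i/2$. Thus $qV(g_{l_*})\ge W_{\lceil2C_2k\rceil}/2$, and the theorem follows. \hfill$\square$

\end{document}
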